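\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\triangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pool-Based False-Discovery Control\\ Within a Logarithmic Factor of the Instance Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a pool of items and a class $\Pi$ of candidate sets, we wish to find the set with the most true positives among those with false discovery rate (FDR) at most $\alpha$, while requesting few labels. The guarantee of Jain and Jamieson for this problem, and later guarantees based on experimental design, can be linear in the size of the pool on instances where logarithmically many labels suffice. We give an algorithm that competes with the best algorithm for each instance, even one that is told the label probabilities. If these probabilities and their complements are within constant factors of a reference rate and its complement, the overhead is $O(\log(|\Pi|/\delta))$, apart from an iterated logarithm and the cost of seeing each label value once. This holds for every class, both for labels that can be resampled and for labels that are drawn once and persist. We prove that the overhead is optimal and that the condition on the probabilities cannot be dropped. For arbitrary labels the same algorithm satisfies an explicit bound in terms of the gaps. Neither bound has an additive term in the pool size or a multiplicative logarithm of the smallest gap.
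\end{abstract}

\section{Introduction}

A screening experiment can test only a small part of a library of proteins or compounds. Its product is therefore a prediction: a region of the library that contains many hits and an acceptable proportion of failures. Jain and Jamieson \cite{JJ} formalized this task as combinatorial FDR control and gave an adaptive elimination algorithm with an instance-dependent label bound. They did not give a lower bound, and it is natural to ask how many of those labels are really needed.

Two features of screening suggest that the answer can be much smaller. First, a candidate region can often be dismissed using only the items that it shares with many other candidates, with the worst case assumed on the rest. Uniform sampling over the surviving candidates does not exploit this. Neither does a design that controls the variance of an unbiased estimate for each candidate. Second, hits are often rare, so labels have small variance, and bounds that depend only on the gaps ignore this. We address both effects by comparing our algorithm directly with an arbitrary competitor.

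\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We give an algorithm whose label complexity on every regular instance, in the sense defined below, is within essentially a factor $\log(|\Pi|/\delta)$ of that of the best algorithm for the instance (Theorem~\ref{thm:main}). To our knowledge this is the first such guarantee for FDR control in either noise model.
\item Without any assumption on the labels, we bound its cost by the size of the cheapest certificate for the answer (Theorem~\ref{thm:explicit}). On a simple class this gives $O(\log n)$ labels, where the bounds of \cite{JJ} and \cite{CWMJJ} are $\Omega(n)$.
\item We show that the factor $\log(|\Pi|/\delta)$ is necessary at every level of difficulty, and that the overhead must grow polynomially as regularity is lost (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Pool Based FDR Control and the Instance Optimum}

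We use the two models of \cite{JJ}. Under \textbf{stochastic noise}, $\eta\in[0,1]^n$ and each request for item $i\in[n]$ returns an independent $\Ber(\eta_i)$ label. Under \textbf{persistent noise}, $\eta\in\{0,1\}^n$ and the request returns $\eta_i$. We identify sets with their indicator vectors and write $\eta(\pi)=\sum_{i\in\pi}\eta_i$ for the true positives of $\pi$. Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. A set is \emph{feasible} if $\eta(\pi)\ge\beta|\pi|$, that is, if its FDR is at most $\alpha$. To make the answer always well defined, we include $\emptyset$ in $\Pi\subseteq2^{[n]}$ and break ties by a fixed order on $\Pi$.

\begin{quote}
\textbf{Problem (Combinatorial FDR Control).} Using as few labels as possible, return the feasible set $\pi^*=\pi^*(\eta)\in\Pi$ with the largest $\eta(\pi)$, taking the earliest one in case of a tie.
\end{quote}

An algorithm is \emph{$\delta$-correct} if, for every $\eta$ in the model, it returns a set other than $\pi^*(\eta)$ with probability at most $\delta$. We assume $\delta\le1/2$. For $p\in(0,1)^n$, let $\P_p$ be the law under which $\eta=p$ (stochastic noise), or under which the $\eta_i\sim\Ber(p_i)$ are drawn once, independently (persistent noise). Our benchmark is
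\[
\OPT_\epsilon(p)=\min\{T:\text{some $\epsilon$-correct algorithm returns within $T$ labels with $\P_p$-probability}\ge1-\epsilon\}.
\]
The algorithm in this definition may be tailored to $p$. By Markov's inequality, an $\epsilon$-correct algorithm with expected cost $T_0$ shows that $\OPT_\epsilon(p)\le\lceil T_0/\epsilon\rceil$.

We call $p$ \emph{$(b,\kappa)$-regular} if, for all $i$, both $p_i/b$ and $(1-p_i)/(1-b)$ lie in $[1/\kappa,\kappa]$. The reference rate $b=1/2$ covers probabilities bounded away from $0$ and $1$. The rate $b=\beta$ covers arbitrarily rare positives whose frequency is comparable to the target precision. Regularity assumes no relation between $p$ and $\Pi$.

\section{Related Work}

\noindent\textbf{Active FDR Control.} Adaptive maximization of recall under a precision constraint was studied in \cite{BCMZ}. The result we improve is Theorem~2 of \cite{JJ}. The closest later work is that of Camilleri et al.\ \cite{CWMJJ}, who treat linear bandits with unknown constraints by experimental design and apply the method to FDR-constrained classification. Their bound is a sum of two design values, multiplied by a union bound over the class and a polylogarithm of the accuracy. They show near-optimality for vacuous constraints and in the worst case. Precision and recall constraints on thresholds have recently been certified by betting tests \cite{MBRO}.

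\medskip\noindent\textbf{Combinatorial Bandits and Active Classification.} For Gaussian arms and no constraint, Chen et al.\ \cite{CGLQW} come within a factor of about $\log|\Pi|\log(1/\Delta)$ of an instance-wise lower bound, where $\Delta$ is the smallest gap. They also show that $\log|\Pi|$ is needed. Their algorithm for general Gaussian identification problems can express a constraint, but loses a factor $n^3$. In \cite{KJKJ,KZJJ} the union bound is replaced by a Gaussian width, again without a constraint. Tracking methods \cite{GK} are optimal as $\delta\to0$ on a fixed instance, but sample every item.

\medskip\noindent\textbf{Competitive Analysis.} Price and Zhou \cite{PZ} obtain a logarithmic overhead for agnostic classification, relative to the minimax cost for a given class and marginal, when the target accuracy exceeds a multiple of the noise rate. Our benchmark depends on the individual label distribution, as in instance complexity for decision trees \cite{GKN}, and our answer is exact.

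\medskip\noindent\textbf{Techniques.} Penalizing the lowest quantile of candidates comes from sequential halving \cite{KKS}, and comparing with a majority vote from halving algorithms \cite{Heg}. Producing candidates and then checking them is used in \cite{CGLQW,PZ}. Our confidence bounds are of betting type \cite{WR}. Our random design is an analogue of the stable lotteries of committee selection \cite{CJMW}, computed by multiplicative weights \cite{AHK}. The new step is a coupling. It shows that the slack in our confidence bounds can typically be realized by a change of labels that a cheaper competitor cannot notice.

\section{One Round of Sampling}\label{sec:round}

A round has a reference rate $b$, a parameter $\Lambda\ge32$, a budget $B\ge1$, a distribution $q$ on $\Pi$, and a \emph{center} $m\subseteq[n]$. Write $\sigma^2=b(1-b)$. For each $\pi\in\Pi$, the round produces upper confidence bounds on $\ip v\eta$ in the three \emph{directions} $v\in\{\pi,-\pi,\pi-m\}$.

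\medskip\noindent\textbf{Sampling.} Under persistent noise, let $S$ be the set of items labeled in earlier rounds. A \emph{design} is a distribution $\lambda$ with full support on $[n]\setminus S$. It defines intensities $w_i=B\lambda_i$ and the set $K=\{i:w_i>1\}$. Under stochastic noise we take $S=K=\emptyset$. Items in $K$ are labeled outright. Every other $i\notin S$ is labeled $N_i\sim\mathrm{Poisson}(w_i)$ times, independently. If $S=[n]$, nothing is sampled.

\medskip\noindent\textbf{Confidence bounds.} Fix a design and $v\in\{-1,0,1\}^n$, and let $D=\{i\notin S\cup K:v_i\neq0\}$. A label of $i\in D$ is a \emph{miss} if it is $0$ and $v_i=1$, or if it is $1$ and $v_i=-1$. Let $X_{ij}$ indicate that the $j$th label of $i$ is a miss. Let $\mu_i$ and $r_i$ be the probabilities of a miss under $\Ber(\eta_i)$ and $\Ber(b)$, so that $r_i(1-r_i)=\sigma^2$. For a scale $t\in(0,\infty]$, put $x_i=t/w_i$ and
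\begin{equation}\label{eq:profile}
\phi_i=\min\{1,2/x_i\},\qquad \xi_i=\min\{1,(1-r_i)x_i+(x_i-1)_+\},\qquad c_i=r_i\xi_i\min\{1,x_i\}.
\end{equation}
The sum $\sum_{i\in D}w_ic_i$ is continuous and nondecreasing in $t$, and tends to $0$ as $t\to0$. Let $t$ be the least scale at which it equals $\Lambda^7$. If there is none, let $t=\infty$, so that $\phi_i=0$, $\xi_i=1$ and $c_i=r_i$. In both cases $\sum_Dw_ic_i\le\Lambda^7$. With $z_i=\Lambda^{-4}\min\{x_i,2\}$, define
\begin{align*}
\widehat M&=\sum_{i\in D}\phi_ir_i+\frac{\Lambda^4}{t}\Big(\sum_{i\in D}\sum_{j\le N_i}\log\big(1+z_i(X_{ij}-r_i)\big)-\log\Lambda\Big),\\
U(v)&=\sum_{i\in S\cup K}v_i\eta_i+|\{i\in D:v_i=1\}|-\widehat M ,
\end{align*}
where $1/\infty=0$. Note that $U(v)-\ip v\eta=\sum_D\mu_i-\widehat M$. We add a superscript $v$ when the direction matters, and set $\xi^v_i=c^v_i=0$ for $i\notin D^v$.

Thus we estimate a fraction $\phi_i$ of item $i$ and assume the worst about the remainder. In the analysis, the resulting slack is recovered by erasing each miss of item $i$ with probability $\xi_i$. The quantity $c_i$ measures how much one label of $i$ reveals about this erasure. We choose the design so that no item reveals much on average. Let
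\[
\bar c_i(\lambda)=\sum_{\pi\in\Pi}q(\pi)\big(c_i^{\pi}+c_i^{-\pi}+c_i^{\pi-m}\big).
\]

\begin{center}\fbox{\parbox{0.95\linewidth}{\small
\textbf{Algorithm 1: Round$(q,m)$}, with parameters $(b,\Lambda,B)$.
\begin{enumerate}
\item Let $\lambda^1$ be uniform on $[n]\setminus S$ and let $\lambda^{j+1}_i\propto\lambda^j_i(1+\bar c_i(\lambda^j)/3)$. Draw $\lambda$ uniformly from $\lambda^1,\dots,\lambda^J$, where $J=\lceil B\log(2n)\rceil$.
\item Sample according to $\lambda$, and compute $U(\pi)$, $U(-\pi)$ and $U(\pi-m)$ for every $\pi\in\Pi$.
\item Give $\pi$ the score $-\infty$ if $U(\pi)<\beta|\pi|$, and the score $U(\pi-m)$ otherwise. \emph{Rank} the sets by score, placing the earlier set higher in a tie.
\item Call $\pi$ \emph{certified} if $-U(-\pi)\ge\beta|\pi|$.
\end{enumerate}}}\end{center}

The next two lemmas hold conditionally on the history before the round. They are proved in Appendix~\ref{app:tools}.

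\begin{lemma}\label{lem:design}
For every item $i$, $\E\,\bar c_i(\lambda)\le\theta:=\Lambda^8/B$.
\end{lemma}

\begin{lemma}\label{lem:conf}
Fix a design and a direction $v$.
\begin{enumerate}
\item[(a)] For every $\eta$, we have $U(v)\ge\ip v\eta$ with probability at least $1-1/\Lambda$.
\item[(b)] Suppose that $b=1/2$ and $\eta$ is arbitrary, or that the labels follow $\P_p$ for a $(b,\Lambda)$-regular $p$. Then, with probability at least $1-2/\Lambda$,
\[U(v)\le\ip v\eta+\sum_{i\in D}(1-\phi_i)\mu_i+6\Lambda^5/t .\]
\end{enumerate}
\end{lemma}

\section{Combinatorial FDR Control}

Algorithm~2 searches for a short list of candidates and then verifies each of them. During the verification of $m$, every $\pi\in\Pi$ is treated as an objection. The objection $\pi=m$ asserts that $m$ is infeasible, and any other $\pi$ asserts that it is a better answer.

\begin{center}\fbox{\parbox{0.95\linewidth}{\small
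\textbf{Algorithm 2: Active FDR control by search and verification.}\quad\textbf{Input:} $\Pi,\alpha,\delta$.\\[3pt]
For stages $s=5,6,\dots$, let $R=R_s=\lceil50\log_2(|\Pi|s/\delta)\rceil$. For each $b\in\{1/2,\beta\}$ and $\Lambda\in\{2^5,\dots,2^s\}$, set $B=2^s/\Lambda$ and make the following \emph{attempt}.
\begin{enumerate}
\item \textbf{Search.} Start with $q$ uniform and repeat the following $R$ times. Let $m=\{i:q(\{\pi:i\in\pi\})>1/2\}$ and run Round$(q,m)$. Lay out intervals of lengths $q(\pi)$ along $[0,1]$, from the lowest rank to the highest. Let $\ell(\pi)$ be the fraction of the interval of $\pi$ that lies in $[0,1/4]$. Update $q(\pi)\leftarrow\frac87q(\pi)(1-\ell(\pi)/2)$.
\item \textbf{List.} Keep the sets whose weight, averaged over these rounds, is at least $1/200$.
\item \textbf{Verify.} For each listed $m$, start with $q$ uniform and repeat the following $R$ times. Run Round$(q,m)$. The objection $m$ is \emph{refuted} if $m$ is certified, and an objection $\pi\ne m$ is refuted if it ranks below $m$. Halve the weights of the refuted objections and renormalize $q$.\\
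After these $R$ rounds, \textbf{return} $m$ if every objection was refuted at least $R/2$ times.
\end{enumerate}}}\end{center}

Throughout, $C$ and $c$ denote positive absolute constants, and
\[\Phi(x)=x\log\big(|\Pi|\log(2+x)/\delta\big).\]

\begin{theorem}\label{thm:main}
Algorithm~2 is $\delta$-correct in both noise models. Moreover, there is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $b\in\{1/2,1-\alpha\}$, and let $p$ be $(b,\kappa)$-regular. Under $\P_p$, the algorithm returns $\pi^*$ after at most
\[
C\,\Phi\Big((\kappa/\epsilon)^{22}\Big(\OPT_\epsilon(p)+\frac1{b(1-b)}\Big)\Big)
\]
labels. This holds with probability at least $1-\delta$ under \textbf{stochastic noise}, and at least $1-\delta-C\epsilon$ under \textbf{persistent noise}.
\end{theorem}

For fixed $\kappa$ and $\epsilon$, the bound is $O(T(\log(|\Pi|/\delta)+\log\log T))$ with $T=\OPT_\epsilon(p)+1/(b(1-b))$, uniformly in $n$, $\alpha$ and $\Pi$. The algorithm knows neither $\kappa$ nor $\epsilon$. Under persistent noise, the loss $C\epsilon$ concerns only the number of labels. The probability of a wrong answer is at most $\delta$ on every labeling.

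Our second bound needs no regularity. For $u\in[0,\infty]^n$ and $A\subseteq[n]$, define the width
\[
W_u(A)=\min_{Z\subseteq A}\Big\{|Z|+\Big(\sum_{i\in A\setminus Z}1/u_i\Big)^{1/2}\Big\},
\]
in which $Z$ represents items that are left unexamined. Call $u$ a \emph{certificate} for $\eta$ if $\eta(\pi^*)-W_u(\pi^*)\ge\beta|\pi^*|$ and every $\pi\ne\pi^*$ satisfies
\begin{equation}\label{eq:cert}
\eta(\pi)+W_u(\pi)<\beta|\pi|\qquad\text{or}\qquad\eta(\pi)+W_u(\pi\sd\pi^*)<\eta(\pi^*).
\end{equation}
Equality is allowed in the second inequality if $\pi^*$ is earlier than $\pi$. The cost of $u$ is $\sum_iu_i$ under stochastic noise and $\sum_i\min\{1,u_i\}$ under persistent noise. Let $\rho(\eta)$ be the infimum of the costs of certificates.

\begin{theorem}\label{thm:explicit}
In either noise model and for every $\eta$ with $\rho(\eta)<\infty$, with probability at least $1-\delta$, Algorithm~2 returns $\pi^*$ after at most $C\,\Phi(1+\rho(\eta))$ labels.
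\end{theorem}

Finally, neither the logarithmic factor nor the regularity condition can be removed from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,\epsilon_0]$, $\alpha=1/2$, $\delta\le1/10$ and either noise model. There is a constant $C_\epsilon$, depending only on $\epsilon$, for which the following hold.
\begin{enumerate}
\item[(a)] For all integers $M\ge2$ and $T\ge1$, there are a class of $M+1$ sets and a family of $(1/2,2)$-regular vectors $p$, each with $\OPT_\epsilon(p)\le C_\epsilon T$. On some member of the family, any given $\delta$-correct algorithm fails to return within $cT\log(M/\delta)$ labels with probability at least $1/2$.
\item[(b)] For all $\kappa\ge10$, there are a class of two sets and a family of $(1/2,\kappa)$-regular vectors $p$, each with $\OPT_\epsilon(p)\le C_\epsilon\kappa$. On some member of the family, any given $\delta$-correct algorithm fails to return within $c\kappa^2$ labels with probability at least $1/2$.
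\end{enumerate}
\end{theorem}

\noindent\textbf{Motivating the sample complexity.} Draw a rival $\pi\sim q$ and push the labels toward it with the probabilities $\xi_i$. By Lemma~\ref{lem:design}, a competitor that uses far fewer than $B$ labels does not notice, wherever it looks. Since the competitor is correct on all instances, $\pi^*$ must remain the answer after the change. But the change is large enough to use up the slack in our confidence bounds for $\pi$. Hence $\pi^*$ ranks at least as high as a constant fraction of the candidates in most rounds, and $O(\log(|\Pi|/\delta))$ rounds suffice. No round takes a union bound over $\Pi$, so $\log|\Pi|$ is paid only once.

\medskip\noindent\textbf{Comparison with \cite{JJ}.} Let $f(\pi)=|\pi|/(\eta(\pi)-\beta|\pi|)^2$ and $g(\pi)=|\pi\sd\pi^*|/(\eta(\pi^*)-\eta(\pi))_+^2$, with $f(\emptyset)=0$ and $g(\pi^*)=\infty$. Theorem~2 of \cite{JJ} is built from these quantities, multiplied by local VC dimensions and logarithms. It also has a shortcut for sets contained in a feasible set. Without these factors and the shortcut, its bound is the cost of the allocation
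\[
u_i=\max_{\pi\ni i}\min\{f(\pi),g(\pi)\vee f(\pi^*)\}+\max_{\pi\text{ feasible}:\,i\in\pi\sd\pi^*}g(\pi)\vee f(\pi^*).
\]
Appendix~\ref{app:compare} shows that $\rho(\eta)$ is at most six times this cost. The local VC dimensions and the shortcut can favor \cite{JJ} on some classes. Alternating label requests between the two algorithms gives the better of the two guarantees, up to a factor of two in the labels and in $\delta$.

\medskip\noindent\textbf{An exponential improvement.} Let $\alpha=1/2$. Take a core $H$ of $12$ items and one further item $a$. Let $\Pi$ consist of $\emptyset$, $\{a\}$, and the sets $H\cup\{j\}$ for the other $n-13$ items $j$. Suppose that $\eta(H)=3$ and $\eta_a\ge3/4$, so that $\pi^*=\{a\}$. Taking $u=64$ on $H\cup\{a\}$ and $u=0$ elsewhere gives a certificate. Theorem~\ref{thm:explicit} therefore gives $O(\log(n/\delta))$ labels in both models. Every $j$ contributes at least a constant to the bound of \cite{JJ}, which is thus $\Omega(n)$. The first design value in Theorem~1 of \cite{CWMJJ} is also $\Omega(n)$, since all gaps are $O(1)$ and every design has $\max_j1/\lambda_j\ge n-13$.

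\medskip\noindent\textbf{One Dimensional Thresholds.} Let $\Pi=\{[k]:0\le k\le n\}$, with larger sets winning ties, and let $\eta_i=2\beta\le1/2$ under stochastic noise. The set $[n]$ can be shown feasible with $O(1/\beta)$ labels, and $\eta$ is $(\beta,2)$-regular. Theorem~\ref{thm:main} gives $O(\beta^{-1}\log(n\log(1/\beta)/\delta))$ labels. The bound of \cite{JJ} is $\Omega(\beta^{-2}\log(n/\delta))$.

\medskip\noindent\textbf{Implementation.} The number of arithmetic operations is polynomial in $n$, $|\Pi|$ and the label bound. The constants are far from practical, and we have not optimized the exponent $22$. Theorem~\ref{thm:lower} shows only that the exponent of $\kappa$ must be at least $1$. The sharp exponent, and an efficient version for implicitly given classes, remain open.

\appendix
\section{Proofs of the Basic Bounds}\label{app:tools}

\subsection{Designs and Confidence Bounds}

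We first record three consequences of \eqref{eq:profile}:
\begin{equation}\label{eq:facts}
\sigma^2\min\{1,x_i\}^2\le c_i,\qquad r_i\xi_i\le\sigma\sqrt{c_i}+c_i,\qquad r_i(\xi_i-1+\phi_i)\ge c_i/x_i .
\end{equation}
If $x_i\le1$, then $r_i\xi_i=\sigma^2x_i$ and $c_i=\sigma^2x_i^2$. If $x_i>1$, then $c_i=r_i\xi_i\ge\sigma^2$. This gives the first two inequalities. For the third, if $x_i\le2$ then $\phi_i=1$ and $c_i/x_i\le r_i\xi_i$. If $x_i>2$ then $\xi_i=1$, and the two sides are $2r_i/x_i$ and $r_i/x_i$. For finite $t$, the choice of scale also gives
\begin{equation}\label{eq:scale}
\sum_{i\in D}c_i/x_i=\Lambda^7/t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Every design satisfies $0\le\bar c_i(\lambda)\le3$ and $\sum_i\lambda_i\bar c_i(\lambda)\le3\Lambda^7/B$. Compare the unnormalized weight of item $i$ after $J$ updates with the total weight, using $1+y\ge2^y$ on $[0,1]$. This gives
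\[n^{-1}2^{\sum_{j\le J}\bar c_i(\lambda^j)/3}\le\exp(J\Lambda^7/B).\]
Hence $\frac1J\sum_j\bar c_i(\lambda^j)\le\frac3{\log2}\cdot\frac{\Lambda^7+1}{B}\le\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
If $t=\infty$, then $\widehat M=0$ and both claims hold surely. Suppose $t<\infty$. Put $y_{ij}=z_i(X_{ij}-r_i)\in[-1/2,1/2]$. Since $w_iz_i=\Lambda^{-4}t\phi_i$, we have
\[\Psi:=\E\Big[\sum_{i,j}y_{ij}\,\Big|\,\eta\Big]=\Lambda^{-4}t\sum_{i\in D}\phi_i(\mu_i-r_i).\]

(a) The Poisson generating function gives $\E[\prod_{i,j}(1+y_{ij})\mid\eta]=e^\Psi$. By Markov's inequality, $\sum\log(1+y_{ij})\le\Psi+\log\Lambda$ with probability at least $1-1/\Lambda$. On this event $\widehat M\le\sum_D\phi_i\mu_i\le\sum_D\mu_i$.

(b) Under either hypothesis, a label of item $i$ satisfies $\E(X-r_i)^2\le\Lambda\sigma^2$. For $b=1/2$ the square always equals $\sigma^2$. Under $\P_p$ the expectation is $p_i(1-b)^2+(1-p_i)b^2\le\Lambda\sigma^2$. By \eqref{eq:facts},
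\[
\E\Big(\sum y_{ij}-\Psi\Big)^2=\E\sum y_{ij}^2\le4\Lambda^{-7}\sum_{i\in D}w_i\sigma^2\min\{1,x_i\}^2\le4 .
\]
With probability at least $1-2/\Lambda$ we thus have $\sum y_{ij}\ge\Psi-2\sqrt\Lambda$ and $\sum y_{ij}^2\le4\Lambda$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, it follows that $\sum\log(1+y_{ij})-\log\Lambda\ge\Psi-6\Lambda$. Therefore $\widehat M\ge\sum_D\phi_i\mu_i-6\Lambda^5/t$.
\end{proof}

\subsection{A Change of Measure}

Our alternatives may have means equal to $0$ or $1$, so we use Hellinger distance in place of relative entropy. The next lemma is a form of its known approximate chain rule \cite{Jay}. We include a proof.

\begin{lemma}\label{lem:change}
An adaptive procedure makes a bounded number of observations, of items $I_1,I_2,\dots$. An observation of item $i$ is a fresh $\Ber(p_i)$ variable under $P$ and a fresh $\Ber(p_i')$ variable under $P'$, where $0<p_i<1$. Let
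\[h_i=\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2+\big(\sqrt{1-p_i}-\sqrt{1-p_i'}\big)^2,\qquad h=\E_P\sum_kh_{I_k}.\]
Then $P(\mathcal E)\le eP'(\mathcal E)+28h$ for every event $\mathcal E$ determined by the observations and independent randomness.
\end{lemma}

\begin{proof}
Write the likelihood ratio $dP'/dP$ as $L=\prod_k(1+y_k)^2$, where $1+y_k$ is the square root of the ratio for the $k$th observation. Given the past and $I_k$, under $P$ the variable $y_k$ has mean $-h_{I_k}/2$ and second moment $h_{I_k}$. By the inequalities of Markov and Chebyshev, outside an event of probability $8h+4h+16h$,
\[\sum y_k^2\le\tfrac18,\qquad\sum h_{I_k}\le\tfrac14,\qquad\sum(y_k+h_{I_k}/2)\ge-\tfrac14 .\]
Then all $|y_k|\le1/2$ and $\log L\ge2\sum(y_k-y_k^2)\ge-1$. Finally, $P(\mathcal E,\,L\ge1/e)\le eP'(\mathcal E)$.
\end{proof}

\subsection{Comparison with the Elimination Bound}\label{app:compare}

Let $u$ be the allocation displayed in the comparison with \cite{JJ}. It is at least $f(\pi^*)$ on $\pi^*$, and at least $g(\pi)$ on $\pi\sd\pi^*$ for feasible $\pi$. For infeasible $\pi$, it is at least $\min\{f(\pi),g(\pi)\}$ on $\pi$. So $2u$ meets every certificate condition, except possibly for infeasible $\pi$ with $g(\pi)<f(\pi)$, where $\pi^*\setminus\pi$ must also be covered.

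If such a $\pi$ has $|\pi|<|\pi^*|/2$, then $\eta(\pi^*)-\eta(\pi)\ge\eta(\pi^*)-\beta|\pi^*|$. Hence $g(\pi)\le\frac32f(\pi^*)$, and $2u$ suffices. Let $\bar g$ be the largest $g(\pi)$ among the remaining such sets, or $0$ if there are none. The allocation $\bar g\pi^*$ costs at most twice as much as $u$, because $u\ge\bar g$ on at least $|\pi^*|/2$ items. Thus $2(u+\bar g\pi^*)$ is a certificate of at most six times the cost of $u$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:explicit}}

For the analysis, we let Algorithm~2 keep running after it returns. We write $\F$ for its history before the round under discussion.

\subsection{Reduction to a Single Round}

\noindent\textbf{Step 1: Correctness.} Fix $\eta$ and consider the verification of some $m\ne\pi^*$. If $m$ is infeasible, the objection $m$ is refuted only when $U(-m)<\ip{-m}\eta$. Suppose that $m$ is feasible. Its score is at most $U(0)=0$, so the objection $\pi^*$ is refuted only when $U(\pi^*)<\eta(\pi^*)$ or $U(\pi^*-m)<\ip{\pi^*-m}\eta$.

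In either case, by Lemma~\ref{lem:conf}(a), one fixed objection is refuted with conditional probability at most $2/\Lambda\le1/16$ in each round. So $m$ is returned with probability at most $2^R16^{-R/2}=2^{-R}$. Stage $s$ has at most $400s$ verifications, and the total error probability is at most $\sum_{s\ge5}400s\,2^{-R_s}\le\delta/4$.

\medskip\noindent\textbf{Step 2: Few bad rounds suffice.} Call a search round \emph{bad} if the sets ranked at or below $\pi^*$ have $q$-mass less than $1/3$. Call a verification round \emph{bad} if $m=\pi^*$ and the refuted objections have $q$-mass less than $9/10$. We claim that an attempt accepts $\pi^*$ if the search and each verification have at most $R/10$ bad rounds.

In a search round that is not bad and has $q(\pi^*)\le1/12$, we have $\ell(\pi^*)=0$. Let $k$ be the number of other search rounds. The final weight of $\pi^*$ is at most $1$ and at least $|\Pi|^{-1}(8/7)^R2^{-k}$. Since $\log_2|\Pi|\le R/50$, this gives $k\ge0.17R$. Hence $q(\pi^*)>1/12$ in at least $0.07R$ rounds, and $\pi^*$ is listed.

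In the verification of $\pi^*$, each round that is not bad multiplies the total unnormalized weight by at most $0.55$. An objection refuted $k$ times therefore satisfies $2^{-k}\le|\Pi|\,0.55^{0.9R}$, which gives $k>R/2$. This proves the claim.

\medskip\noindent\textbf{Step 3: A random rival.} Let $Q\subseteq[n]$ be a set, possibly random, to be chosen below, and put
\[E=(\pi^*\sd m)\setminus(S\cup Q).\]
Call $\pi$ \emph{far} if $|E\setminus(\pi\sd m)|\ge|E|/8$. Say that $\pi$ \emph{offends} if it is far and ranks strictly above $\pi^*$, or if it equals $\pi^*$ and is not certified.

In a search round, $m$ is the majority set, so each item lies in $\pi\sd m$ for at most half of the $q$-mass. The far sets therefore have mass at least $(\frac12-\frac18)/\frac78=\frac37$. In a verification round with $m=\pi^*$, all sets are far. Since $\frac37-\frac13>\frac1{11}$ and $\frac1{10}>\frac1{11}$, the offending sets have mass more than $1/11$ in any bad round. Drawing $\pi\sim q$ independently of everything else, we obtain
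\begin{equation}\label{eq:offend}
\P(\text{bad}\mid\F)\le11\,\P(\pi\text{ offends}\mid\F).
\end{equation}
By Lemma~\ref{lem:conf}(a), applied conditionally on $\eta$, outside an event of probability $2/\Lambda$ we have
\begin{equation}\label{eq:score}
\text{the score of $\pi^*$ is at least }\ip{\pi^*-m}\eta .
\end{equation}

\subsection{A Round Against an Arbitrary Competitor}

\begin{lemma}\label{lem:main}
Let $p$ be $(b,\Lambda)$-regular, let $T\ge1/\sigma^2$ be an integer, and let $B\ge\Lambda^{21}T$. Run an $\epsilon$-correct algorithm $\mathcal A$ on the same $\eta$, with its own randomness and label requests. Let $\tau$ be the number of labels it uses, with $\tau=\infty$ if it does not return. Then
\[\P_p(\text{bad}\mid\F)\le C\big(1/\Lambda+\epsilon+\P_p(\tau>T\mid\F)\big).\]
\end{lemma}

\begin{proof}
We condition on $\F$ throughout. Under persistent noise, the labels outside $S$ are then still independent $\Ber(p_i)$ variables.

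Stop $\mathcal A$ after $T$ labels. Its \emph{record} consists of its random seed and these labels. Let $\pi_{\mathcal A}$ be its output, or $\emptyset$ if it has none. Then $\P(\pi_{\mathcal A}\ne\pi^*)\le\epsilon+\P(\tau>T)$. Under persistent noise, let $Q$ be the set of items it labeled. Under stochastic noise, let $Q=\emptyset$.

The pair $(\lambda,\pi)$ is independent of $\eta$ and the record. By Lemma~\ref{lem:design} and the hypotheses,
\begin{equation}\label{eq:price}
\E\big[c_i^\pi+c_i^{-\pi}+c_i^{\pi-m}\big]\le\theta\ \text{ for all }i,\qquad T\theta\le\Lambda^{-13},\qquad\theta\le\sigma^2\Lambda^{-13}.
\end{equation}

\noindent\textbf{Part 1: Two altered instances.} Put $\zeta=\Lambda^5\sqrt\theta/\sigma\le1$. For $i\notin S$, let $r_i^\circ$ be the probability that a $\Ber(b)$ variable differs from $\pi_i$. Set $\xi_i^\circ=(1-r_i^\circ)\zeta$ and $c_i^\circ=\sigma^2\zeta^2=\Lambda^{10}\theta$. These are the values of \eqref{eq:profile} at $x_i=\zeta$.

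For $v\in\{\pi,-\pi,\pi-m,\circ\}$, let $\omega^v_i=\xi_i^v$ under stochastic noise. Under persistent noise, let $\omega_i^v=\1\{V_i\le\xi_i^v\}$, where the $V_i$ are fresh independent uniform variables on $(0,1)$. For $i\notin S\cup Q$, define
\[
\eta_i^+=\eta_i+\max\{\omega_i^\pi,\omega_i^{\pi-m},\omega_i^\circ\}(\pi_i-\eta_i),\qquad\eta_i^-=(1-\omega_i^{-\pi})\eta_i ,
\]
and let $\eta^\pm=\eta$ on $S\cup Q$. Both are instances of the same noise model. We claim that, for each sign,
\begin{equation}\label{eq:fool}
\P\big(\tau\le T,\ \pi_{\mathcal A}\ne\pi^*(\eta^\pm)\big)\le e\epsilon+56/\Lambda .
\end{equation}

Fix $(\lambda,\pi)$, and put $p_i'=p_i+\max\{\xi_i^\pi,\xi_i^{\pi-m},\xi_i^\circ\}(\pi_i-p_i)$ for $i\notin S$. Let $P'$ be the experiment in which $\mathcal A$ runs on an instance $\eta'$ generated by $p'$ outside $S$ and equal to $\eta$ on $S$. Given the record, $\eta'$ has the same law under $P'$ as $\eta^+$ has in the original experiment. Indeed, under stochastic noise both equal $p'$. Under persistent noise, both agree with the observed labels on $S\cup Q$ and are independent $\Ber(p_i')$ variables elsewhere. Under $P'$, the algorithm errs with probability at most $\epsilon$. So Lemma~\ref{lem:change} bounds the conditional probability of the event in \eqref{eq:fool} by $e\epsilon+28h$. Here, under persistent noise, only first requests for items outside $S$ count as observations.

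To bound $h$, note that lowering a miss probability from $a$ to $(1-\xi)a$ gives $h_i\le\min\{a\xi^2/(1-a),\,2a\xi\}$. By regularity, $a\le\Lambda r$ and $1-a\ge(1-r)/\Lambda$. Using the first bound when $x\le1$ and the second when $x>1$, we get $h_i\le\Lambda^2c$ for any pair $(\xi,c)$ of the form \eqref{eq:profile}. Thus $h_i\le\Lambda^2(c_i^\pi+c_i^{\pi-m}+c_i^\circ)$, whose mean over $(\lambda,\pi)$ is at most $2\Lambda^{12}\theta$. The record is independent of $(\lambda,\pi)$, so the mean of $h$ is at most $2\Lambda^{12}T\theta\le2/\Lambda$. This proves \eqref{eq:fool} for $\eta^+$. The same argument with $p'_i=(1-\xi_i^{-\pi})p_i$ proves it for $\eta^-$.

\medskip\noindent\textbf{Part 2: The alteration covers the slack.} Fix $v\in\{\pi,-\pi,\pi-m\}$. We claim that, outside an event of probability $C/\Lambda$,
\begin{equation}\label{eq:pay}
U(v)\le\ip v\eta+G^v,\qquad\text{where }G^v=\sum_{i\in D^v\setminus Q}\omega_i^v\mu_i^v .
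\end{equation}
Drop the superscript and write
\[
G=\sum_{i\in D}(1-\phi_i)\mu_i+H-L,\qquad H=\sum_{i\in D}(\omega_i-1+\phi_i)\mu_i,\qquad L=\sum_{i\in D\cap Q}\omega_i\mu_i .
\]
By Lemma~\ref{lem:conf}(b) and $\Lambda^6/2-1\ge6\Lambda^5$, it suffices to show that $H\ge\Lambda^6/(2t)$ and $L\le1/t$.

Condition on $(\lambda,\pi)$. If $t=\infty$, then $H=0$, as required. Otherwise, regularity, \eqref{eq:facts} and \eqref{eq:scale} give $\E H\ge\Lambda^{-1}\sum_Dc_i/x_i=\Lambda^6/t$. Under stochastic noise, $H$ equals its mean. Under persistent noise, $w_i\le1$ on $D$, so $x_i\ge t$. The summands of $H$ are then independent and lie in $[0,2/t]$. Indeed, if $x_i>2$ the summand is $2\mu_i/x_i$, and if $x_i\le2$ it is $\omega_i\mu_i\le1\le2/t$. Chebyshev's inequality gives $\P(H<\E H/2)\le8/\Lambda^6$.

Under stochastic noise, $L=0$. Under persistent noise, $L$ is an integer. The event $\{i\in Q\}$ is independent of $\eta_i$, because $\mathcal A$ decides to label $i$ before it sees that label. Also $\min\{1,t\}\,r_i\xi_i\le c_i$. Averaging over $(\lambda,\pi)$ as well, \eqref{eq:price} gives
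\[\E[\min\{1,t\}L]\le\Lambda\sum_i\P(i\in Q)\,\E c_i\le\Lambda T\theta\le1/\Lambda .\]
So $\min\{1,t\}L<1$ outside an event of probability $1/\Lambda$. This means that $L<1/t$ if $t<1$, and that $L=0$ if $t\ge1$. The claim follows.

\medskip\noindent\textbf{Part 3: Items shared with $\pi^*$.} Where $\pi$ and $\pi^*$ agree, pushing the labels toward $\pi$ helps both sets equally. The uniform alteration $\omega^\circ$ compensates for these items. In this part we define $E$, and hence the far sets, with $\pi_{\mathcal A}$ in place of $\pi^*$. Let
\[
O=\sum_{i\in E}\omega_i^{\pi-m}|\pi_i-\eta_i|,\qquad\Gamma=\sum_{i\in E\setminus(\pi\sd m)}\omega_i^\circ|\pi_i-\eta_i| .
\]
We claim that
\begin{equation}\label{eq:overlap}
\P(\pi\text{ is far and }O>\Gamma)\le3/\Lambda .
\end{equation}
Condition on the record. This fixes $E$ and leaves the law of $\eta$ on $E$ unchanged. By regularity, \eqref{eq:facts} and \eqref{eq:price},
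\[\E O\le\Lambda|E|(\sigma\sqrt\theta+\theta)\le\nu:=2\Lambda\sigma\sqrt\theta\,|E| .\]
Thus $O\le\Lambda\nu$ outside an event of probability $1/\Lambda$. Given also a far $\pi$,
\[\E\Gamma\ge\frac{|E|}8\cdot\frac{\sigma^2\zeta}\Lambda=\frac{\Lambda^3\nu}{16}\ge2\Lambda^2\nu .\]
Under stochastic noise, $\Gamma$ equals its mean and we are done. Under persistent noise, $O$ is an integer and $\Gamma$ is a sum of independent Bernoulli variables. If $\Lambda\nu<1$, then $O\le\Lambda\nu$ forces $O=0$. Otherwise $\E\Gamma\ge2\Lambda$, and Chebyshev's inequality gives $\Gamma\ge\E\Gamma/2\ge\Lambda\nu$ outside an event of probability $2/\Lambda$. This proves \eqref{eq:overlap}.

\medskip\noindent\textbf{Part 4: The rival does not offend.} Outside an event of probability $C(1/\Lambda+\epsilon+\P(\tau>T))$, all of the following hold: \eqref{eq:score}, the three bounds \eqref{eq:pay}, the inequality $O\le\Gamma$ if $\pi$ is far, and
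\[\pi_{\mathcal A}=\pi^*=\pi^*(\eta^+)=\pi^*(\eta^-).\]
If $\pi=\pi^*$, then $-U(-\pi)\ge\eta(\pi)-G^{-\pi}=\eta^-(\pi)\ge\beta|\pi|$, so $\pi$ is certified.

Now let $\pi\ne\pi^*$ be far. Every coordinate of $\eta^+$ has moved toward $\pi$, so $U(\pi)\le\eta(\pi)+G^\pi\le\eta^+(\pi)$. The sets $D^{\pi-m}\setminus(Q\cup E)$ and $E\setminus(\pi\sd m)$ are disjoint subsets of $\pi\sd\pi^*$. Hence
\[
\ip{\pi-\pi^*}{\eta^+-\eta}=\sum_{i\in\pi\sd\pi^*}|\eta_i^+-\eta_i|\ge G^{\pi-m}-O+\Gamma\ge G^{\pi-m}.
\]
Together with \eqref{eq:pay}, this gives
\[U(\pi-m)\le\ip{\pi^*-m}\eta+\eta^+(\pi)-\eta^+(\pi^*).\]
Since $\pi^*$ is the answer for $\eta^+$, there are two cases. If $\pi$ is infeasible for $\eta^+$, its score is $-\infty$. Otherwise $\eta^+(\pi)\le\eta^+(\pi^*)$, with equality only if $\pi^*$ is earlier. In both cases $\pi$ ranks below $\pi^*$, by \eqref{eq:score}. The lemma now follows from \eqref{eq:offend}.
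\end{proof}

\subsection{A Round Against a Certificate}

\begin{lemma}\label{lem:cert}
Fix $\eta$ and a certificate $u$ of cost at most $T$, where $T\ge1$. If $b=1/2$ and $B\ge\Lambda^{21}T$, then $\P(\text{bad}\mid\F)\le C/\Lambda$.
\end{lemma}

\begin{proof}
Take $Q=\{i:u_i\ge1\}$ under persistent noise and $Q=\emptyset$ under stochastic noise. Then $|Q|+\sum_{i\notin Q}u_i\le T$ and $T\theta\le\Lambda^{-13}$. Since $r_i=1/2$, we have $\xi_i^2\le2c_i$. Put $\zeta=12\Lambda\sqrt\theta\le1$ and $\gamma_i=\max\{\xi_i^\pi,\xi_i^{-\pi},\xi_i^{\pi-m},\zeta\}$. By Lemma~\ref{lem:design} and Markov's inequality, outside an event of probability $C/\Lambda$,
\begin{equation}\label{eq:three}
\sum_{i\in Q}\big(c_i^\pi+c_i^{-\pi}+c_i^{\pi-m}\big)<\frac12,\qquad\sum_{i\in E}\xi_i^{\pi-m}\le\frac{\zeta|E|}8,\qquad\sum_{i\notin Q}u_i\gamma_i^2\le1 .
\end{equation}
Indeed, the three left sides have means at most $T\theta$, $|E|\sqrt{2\theta}$ and $T(2\theta+\zeta^2)$. Assume \eqref{eq:three}, \eqref{eq:score}, and the conclusion of Lemma~\ref{lem:conf}(b) for the three directions of $\pi$.

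Fix one of these directions. An item with $x_i>2$ has $c_i=1/2$, so $\phi_i=1$ on $D\cap Q$. Also $w_i\le1$ on $D\cap Q$. Hence $\sum_{D\setminus Q}c_i/x_i\ge(\Lambda^7-\frac12)/t\ge6\Lambda^5/t$, which is trivially true for $t=\infty$ as well. By \eqref{eq:facts},
\[U(v)-\ip v\eta\le\sum_{i\in D\setminus Q}(1-\phi_i+c_i/x_i)\le\sum_{i\in D\setminus Q}\xi_i .\]

For every $A\subseteq[n]$, the bound $\gamma_i\le1$, the Cauchy--Schwarz inequality and \eqref{eq:three} give $\sum_{A\setminus Q}\gamma_i\le W_u(A)$. Therefore $U(\pm\pi)\le\pm\eta(\pi)+W_u(\pi)$. If $\pi$ is far, the contribution of $E$ to $\sum\xi_i^{\pi-m}$ is at most $\zeta|E\setminus(\pi\sd m)|$, and so
\[U(\pi-m)-\ip{\pi-m}\eta\le\sum_{i\in(\pi\sd\pi^*)\setminus Q}\gamma_i\le W_u(\pi\sd\pi^*).\]
If $\pi=\pi^*$, the definition of a certificate shows that it is certified. If $\pi\ne\pi^*$ is far, then \eqref{eq:cert} and \eqref{eq:score} show that it ranks below $\pi^*$. Now apply \eqref{eq:offend}.
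\end{proof}

\subsection{Counting the Labels}

For Theorem~\ref{thm:main}, let $T=\OPT_\epsilon(p)+\lceil1/\sigma^2\rceil$, let $\mathcal A$ attain $\OPT_\epsilon(p)$, and let $\Lambda$ be the least power of two that is at least $\kappa/\epsilon$. For Theorem~\ref{thm:explicit}, let $T=1+\rho(\eta)$ and $b=1/2$, and let $\Lambda$ be a sufficiently large constant power of two. In both cases, let $B$ be the least power of two that is at least $\Lambda^{21}T$. The attempt $(b,\Lambda,B)$ occurs in stage $s=\log_2(\Lambda B)$, and $2^s\le2\Lambda^{22}T$.

Consider first Theorem~\ref{thm:explicit} and the stochastic case of Theorem~\ref{thm:main}. In the latter, $\P_p(\tau>T\mid\F)=\P_p(\tau>T)\le\epsilon$. For small enough $\epsilon_0$, Lemmas~\ref{lem:main} and~\ref{lem:cert} show that each round of this attempt is bad with conditional probability at most $2^{-20}$. A block of $R$ rounds then has more than $R/10$ bad rounds with probability at most $2^R(2^{-20})^{R/10}=2^{-R}$. There are at most $201$ blocks. By Step~2, the attempt accepts $\pi^*$ with probability at least $1-\delta/4$.

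In the persistent case of Theorem~\ref{thm:main}, we average Lemma~\ref{lem:main} over $\F$. Each of the at most $201R$ rounds is bad with probability at most $C\epsilon$. By Markov's inequality and Step~2, the attempt accepts $\pi^*$ with probability at least $1-C\epsilon$, for a larger constant $C$.

The budgets of all rounds through stage $s$ sum to at most $C2^sR_s$. Given the past and the design, the number $N$ of labels in a round is at most $|K|$ plus a Poisson variable of mean at most $B-|K|$. Hence $\E[e^N\mid\F]\le e^{2B}$. By Markov's inequality, the total through stage $s$ is at most $C2^sR_s+\log(4/\delta)$ with probability at least $1-\delta/4$. This is at most $C\,\Phi(\Lambda^{22}T)$. Together with Step~1, this proves both theorems.\qed

\section{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Part (a).} The family is of the kind used for Gaussian arms in \cite{CGLQW}. Begin with stochastic noise. Take sets $\pi_1,\dots,\pi_M$ of size $n/2$ whose pairwise symmetric differences have size at least $n/4$, for example from a Hadamard code, and add $\emptyset$. Let $d=1/(4\sqrt T)$. Let $p^j$ equal $\frac12+d$ on $\pi_j$ and $\frac12-d$ elsewhere. Every $\eta$ with $\|\eta-p^j\|_1<dn/4$ has answer $\pi_j$.

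The competitor for $p^j$ tests closeness to $p^j$ by Levin's work investment strategy \cite{Gol}. Let $A$ be a large constant depending on $\epsilon$. For $k=0,\dots,\lfloor\log_2(8/d)\rfloor$, it picks $\lceil A3^k\rceil$ uniformly random items and labels each of them $\lceil A(k+1)4^{-k}d^{-2}\rceil$ times. The test fails if one of these empirical means differs from $p^j_i$ by more than $2^kd/16$. It uses at most $C_\epsilon T$ labels.

If $\|\eta-p^j\|_\infty\le d/32$, then Hoeffding's inequality bounds the probability of failing by $\sum_k2\lceil A3^k\rceil e^{-A(k+1)/512}\le\epsilon/2$. Suppose instead that $\|\eta-p^j\|_1\ge dn/4$. Let $a_k$ be the fraction of items with $|\eta_i-p_i^j|\ge2^kd/8$. Then
\[d/4\le d/8+\sum_ka_k2^{k+1}d/8,\]
so $a_k\ge3^{-k}/6$ for some $k$. At that level, such an item is picked and detected with probability at least $1-\epsilon/2$. The competitor returns $\pi_j$ if the test passes, and otherwise runs Algorithm~2 with confidence parameter $\epsilon/2$. It is $\epsilon$-correct, and so $\OPT_\epsilon(p^j)\le C_\epsilon T$.

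For persistent noise, replace each item by many copies, and let $\bar\eta_i$ be the average label of the copies of $i$. The answer on the enlarged pool corresponds to $\pi^*(\bar\eta)$, and labeling a uniformly random copy simulates $\Ber(\bar\eta_i)$. With enough copies, $\|\bar\eta-p^j\|_\infty\le d/32$ with $\P_{p^j}$-probability at least $1-\min\{\delta,\epsilon/2\}$. The same competitor therefore applies.

Now suppose that a $\delta$-correct algorithm returns within $N$ labels with probability at least $1/2$ under every $\P_{p^j}$. Let $\mathcal E_j$ be the event that it returns $\pi_j$ within $N$ labels. Then $\P_{p^j}(\mathcal E_j)\ge\frac12-2\delta\ge0.3$ for all $j$, while $\P_{p^1}(\mathcal E_j)\le2\delta/(M-1)\le0.2$ for some $j\ne1$. Each label contributes at most $22d^2$ to the relative entropy between these two experiments. Writing $\mathrm{kl}$ for binary relative entropy, the chain rule and data processing give
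\[22d^2N\ge\mathrm{kl}\big(0.3,\,2\delta/(M-1)\big)\ge c\log(M/\delta).\]

\medskip\noindent\textbf{Part (b).} Let $\Pi=\{\emptyset,[n]\}$ and $d=1/(2\kappa)$, with $n$ large. For each $H\subseteq[n]$ with $|H|\ge(\frac12+4d)n$, let $p^H$ equal $1-d$ on $H$ and $d$ elsewhere. If $[n]$ is infeasible for an instance, then a random item of $H$ gives the label $0$ with probability more than $8d/(1+8d)\ge4d$. Under $\P_{p^H}$ this rate is $d$, up to a negligible fluctuation in the persistent model. The competitor labels $C_\epsilon\kappa$ random items of $H$, and returns $[n]$ if at most a fraction $2d$ of the labels are $0$. Otherwise it runs Algorithm~2 with confidence parameter $\epsilon/2$. Chernoff bounds give $\OPT_\epsilon(p^H)\le C_\epsilon\kappa$.

For the lower bound, form $H$ by including each item independently with probability $\frac12+5d$ in one experiment and $\frac12-5d$ in another. With probability tending to one as $n\to\infty$, the first experiment yields a member of our family with answer $[n]$, and the second yields the answer $\emptyset$. Suppose that a $\delta$-correct algorithm returns within $N$ labels with probability at least $1/2$ on the whole family. For large $n$, it returns $[n]$ within $N$ labels with probability at least $0.35$ in the first experiment and at most $0.15$ in the second. Even if each request also reveals whether the item belongs to $H$, it contributes only $O(d^2)$ to the relative entropy. Hence $N\ge c\kappa^2$.\qed

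\end{document}
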